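# Tight Bounds for Black-Box Adaptive Sparsification of Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Objois and Vladu find an $\varepsilon$-approximate solution of a linear program with $n$ constraints over a convex domain in $\mathbb R^d$ using $O(\frac V\varepsilon\log n)$ solver calls, each on $O(d\frac V\varepsilon)$ constraints. Here $V$ bounds the violation of any constraint on the domain. We study how far both quantities can be reduced by randomized algorithms that access the domain only through such calls. For large $n$, when $d\ge8$, $3\le V/\varepsilon\le d$ and $d\log^8 n\le s\le\sqrt n$, we show that the optimal number of calls on $s$ constraints is
$$\Theta\Big(\frac V\varepsilon\cdot\frac{\log n}{\log(s/d)}\Big).$$
The lower bound holds even if the constraint matrix is known in advance. The upper bound comes from a new sampling rule. For $1\le V/\varepsilon\le n$, it keeps the original number of calls and uses only $O(d\log n\log^2\frac{2V}\varepsilon)$ constraints per call. A change of rule is necessary. On an explicit program over the unit cube, the usual loop that samples $s$ constraints and doubles the violated weights keeps error $\Omega(Vd/s)$ for exponentially many iterations, whenever $d\le s\le d^2/2048$.

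## 1 Introduction

Many low-precision algorithms for linear programming split the input into a list of constraints, handled by multiplicative weights, and a convex domain, handled by a subroutine [PST95, AHK12]. The subroutine can be a matching algorithm, a packing solver or another LP solver. The outer algorithm does not look inside it.

Clarkson [Cla95] showed that the subroutine only needs to see a few constraints at a time. His algorithm samples $O(d^2)$ of the $n$ constraints, solves the sample, and doubles the weight of every violated constraint. It reaches the exact optimum in $O(d\log n)$ expected iterations. Assadi [Ass25] used a similar loop to approximate maximum matchings.

Objois and Vladu [OV25] extended this approach to general programs under the name *adaptive sparsification*. Their low-precision algorithm [OV25, Theorem 7] makes $O(\frac V\varepsilon\log n)$ calls on $O(d\frac V\varepsilon)$ constraints each. The parameter $V$ is a one-sided width: it bounds violations and ignores slack, so it equals $1$ for covering constraints.

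The factor $V/\varepsilon$ is thus paid twice, once in the number of calls and once in their size. We ask:

> *Which of the two factors $V/\varepsilon$ in adaptive sparsification is necessary?*

### 1.1 Our Contributions

We consider feasible programs
$$\max_{x\in\mathcal D}\ \langle c,x\rangle\qquad\text{subject to } Ax\le b,\tag{1}$$
where $A\in\mathbb R^{n\times d}$ and $\mathcal D$ is compact and convex. We are given $V$ such that $Ax\le b+V\mathbf 1$ for all $x\in\mathcal D$. An *$\varepsilon$-approximation* is a point $x\in\mathcal D$ with $Ax\le b+\varepsilon\mathbf 1$ and $\langle c,x\rangle\ge\mathrm{OPT}$. A *black-box algorithm* knows $A,b,c$, and accesses $\mathcal D$ only by solving (1) on subsets of the constraints.

Our first result shows that the factor in the number of calls is necessary whenever $V/\varepsilon\le d$.

**Theorem 1.** *Let $8\le d\le s\le n$ and $V/\varepsilon\ge3$. A randomized black-box algorithm that uses at most $s$ constraints per call, and finds an $\varepsilon$-approximation with probability at least $2/3$, makes at least*
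$$\frac1{192}\,\min\Big\{\frac V\varepsilon,\ d\Big\}\cdot\Big\lfloor\frac{\log(n/d)}{\log(65s/d)}\Big\rfloor$$
*calls in the worst case. This holds for one fixed triple $(A,b,c)$, and for the exact solver that returns the lexicographically smallest optimum.*

**Smaller subproblems.** The factor in the size of the calls can be replaced by logarithms.

**Theorem 2.** *Let $1\le V/\varepsilon\le n$ and $\beta\ge2$. There is a black-box algorithm that finds an $\varepsilon$-approximation with probability $1-O(n^{-2})$ using $\lceil 2\frac V\varepsilon\log_\beta n\rceil$ calls, each on*
$$O\Big(\beta d\log n\,\log^2\frac{\beta V}{\varepsilon}\Big)$$
*constraints. Between calls it uses $\widetilde O(\mathrm{nnz}(A)+n+d^\omega)$ time.*

The two theorems match up to a constant factor on a wide range of parameters.

**Corollary 3.** *Let $n$ be sufficiently large, $d\ge 8$, $3\le V/\varepsilon\le d$ and $d\log^8n\le s\le\sqrt n$. The optimal worst-case number of calls on at most $s$ constraints, among black-box algorithms with success probability $2/3$, is $\Theta\big(\frac V\varepsilon\cdot\frac{\log n}{\log(s/d)}\big)$.*

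| Result | Constraints per call | Number of calls |
|---|---|---|
| [AHK12] with Carathéodory's theorem | $d+1$ | $O(\frac{\rho V}{\varepsilon^2}\log n)$ |
| [OV25, Theorem 7] | $O(d\frac V\varepsilon)$ | $O(\frac V\varepsilon\log n)$ |
| Theorem 2 with $\beta=2$ | $O(d\log n\log^2\frac{2V}\varepsilon)$ | $O(\frac V\varepsilon\log n)$ |
| Corollary 3, in its range | $s$ | $\Theta(\frac V\varepsilon\frac{\log n}{\log(s/d)})$ |

*Table 1: Black-box algorithms for (1). Here $\rho=\max_{x\in\mathcal D}\|Ax-b\|_\infty$ is the two-sided width.*

Theorem 2 also works with approximate solvers. For mixed packing and covering programs, it lowers the number of covering constraints per call from $\widetilde O(d/\varepsilon)$ in [OV25, Theorem 8] to $\widetilde O(d)$ (Corollary 6).

**The doubling rule.** Theorem 2 does not follow from a better analysis of the existing loop. We define that loop as follows. All weights $w_i$ start at $1$. Each iteration samples every constraint $i$ independently with probability $\min\{1,sw_i/\|w\|_1\}$, solves the sample exactly, and doubles the weights of the violated constraints. No sample is rejected. This is the loop of Algorithms 1 and 3 in [OV25], with exact independent sampling. We call it the *doubling rule*.

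**Theorem 4.** *Let $d\le s\le d^2/2048$ and $1\le T\le e^{d/10}$. There is an explicit program over $[0,1]^d$, depending only on $d$, with $O(d^2)$ constraints, $V=1$ and $\rho\le 2$, on which the following holds with probability at least $0.99$. Each of the first $T$ iterates of the doubling rule violates some constraint by $1$, and their average violates some constraint by at least $d/(1028s)$.*

For this rule, the sample sizes $O(dV/\varepsilon)$ for approximation (when $V/\varepsilon\le d$) and $O(d^2)$ for exact solution are therefore optimal up to constants.

**Remark.** Theorem 1 concerns classical reductions in which the domain is hidden. It is not a running-time lower bound for explicit programs. Theorem 4 concerns an explicit program, but only one sampling rule.

**Earlier work.** The closest lower bound we know is due to Klein and Young [KY15]. They also hide the domain, but access it by linear optimization, where the dependence on $1/\varepsilon$ is quadratic. Chan and Chen [CC07] and Assadi, Karpov and Zhang [AKZ19] prove trade-offs between passes and space for planar LPs. Our nested intervals are in the spirit of these works, and the use of a multiplier $\beta>2$ to save iterations comes from [AKZ19]. Diakonikolas and Kornowski [DK26] prove nearly tight bounds of order $1/\varepsilon$ for packing and covering in a different model, where the matrix is accessed through matrix-vector products. Brise and Gärtner [BG11] show that Clarkson's loop needs no rejection step once the sample size is $Cd^2$ with $C>\log_2e$.

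On the algorithmic side, the factor $1/\varepsilon$ in space can be avoided for streaming bipartite matching by first-order methods [AJJST22]. A version of our sampling guarantee without truncation follows from Lewis weight sampling [MMR21], but it would give $\rho$ in place of $V$. Sampling for truncated losses is studied in [CWW19, MMWY22, JLLS24]. From this literature we take the split of a residual into a sparse part and a short part, and the use of leverage scores at several scales. Our guarantee is one-sided and has no dependence on the magnitude of the entries.

### 1.2 Overview of Approach

**Hiding a long search in the domain.** We split the variables into about $V/\varepsilon$ blocks. In each block, the domain describes a search through nested intervals of constraints. The domain is the convex hull of a sequence of pieces, and each piece advances the search of one random block by one level. The pieces have rapidly increasing costs, so the solver reveals nothing beyond the first piece that satisfies the sample. This is the usual principle behind resisting oracles [NY83].

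Each block runs many searches in parallel, and a piece may switch off half of them. As a result, a branching factor of $O(s/d)$ is enough to evade $s$ constraints. Every mixture of these pieces puts noticeable weight on some block, and so violates a constraint by more than $\varepsilon$.

**Paying for violation with slack.** The low-violation oracle of [OV25] makes the violated weight $O(\varepsilon/V)$. We ask for less: the weighted violation should be at most a fraction of the weighted slack, where slack is truncated at $V$. We then lower the weights of slack constraints as well as raising those of violated ones. The total weight stays almost constant, even with a constant step size.

To obtain this guarantee, we show that residual vectors of small truncated norm have short descriptions. A union bound over descriptions then gives an error proportional to that norm.

**Crowding out the important constraints.** The program of Theorem 4 contains a chain of constraints, all of which are needed. Each violation in the chain also violates the unsampled members of a group of $\Omega(d)$ useless constraints. The weights of these keep pace with the chain and use up the sample.

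### 1.3 Organization

Section 2 fixes the model and recalls two tools. Section 3 proves the lower bound, and Section 4 gives the matching algorithm. Section 5 treats the doubling rule. The supporting claims are proved in the appendices.

## 2 Preliminaries

### 2.1 Notation

We write $A_S$ and $b_S$ for the rows indexed by $S\subseteq[n]$. For a distribution $p$ on $[n]$, we let $p(S)=\sum_{i\in S}p_i$. The positive and negative parts of a vector $g$ are $g^+,g^-\ge0$. The matrix multiplication exponent is $\omega$, and $\widetilde O$ hides factors polylogarithmic in the parameters. Arithmetic operations and binomial draws have unit cost.

### 2.2 The Solver Model

A call names a set $S\subseteq[n]$. An exact solver returns a maximizer of $\langle c,x\rangle$ over $\{x\in\mathcal D:A_Sx\le b_S\}$. In the lower bound, computation between calls is free, and the output need not be a combination of earlier answers. In the upper bound, we only use that each answer lies in $\mathcal D$, satisfies $A_Sx\le b_S$, and has value at least $\mathrm{OPT}$.

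### 2.3 Tools

The first fact follows from the bound on VC dimension in [WD81] and the Sauer–Shelah lemma.

**Fact 1.** *For affine functions $f_1,\dots,f_n$ on $\mathbb R^k$, there are at most $(n+1)^k$ sets of the form $\{i:f_i(u)>0\}$.*

The *generalized leverage score* of a vector $a$ with respect to a matrix $N$ is $\min\{\|z\|_2^2:N^\top z=a\}$. It is infinite if no such $z$ exists. The next fact is used only for the running time.

**Fact 2** ([CLM+15]). *Let $M$ and $N$ have $D$ columns and at most $n$ rows. With high probability, in time $\widetilde O(\mathrm{nnz}(M)+\mathrm{nnz}(N)+n+D^\omega)$, one can compute estimates $\tau_i\le\tilde\tau_i\le2\tau_i$ of the generalized leverage scores $\tau_i$ of all rows of $M$ with respect to $N$.*

## 3 The Lower Bound on Solver Calls

In this section we prove Theorem 1. The four claims below are proved in Appendix A.

### 3.1 The Hard Instances

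By scaling, we assume $V=1$. Set
$$K=\min\Big\{\Big\lfloor\frac1{3\varepsilon}\Big\rfloor,\Big\lfloor\frac{d-2}3\Big\rfloor\Big\},\quad m=\Big\lfloor\frac{d-2}{3K}\Big\rfloor,\quad B=\Big\lceil\frac{64s}d\Big\rceil,\quad H=\Big\lfloor\log_B\frac nd\Big\rfloor .$$
Then $K\ge\frac18\min\{1/\varepsilon,d\}$, $d/8\le Km\le (d-2)/3$ and $B\le65s/d$. It suffices to prove a lower bound of $KH/24$, and we may assume $H\ge1$.

A *word* is a string over $\{0,\dots,B-1\}$ of length at most $H$. A *leaf* is a word of length $H$. To a word $\alpha$ we attach a point and a quadratic polynomial:
$$z_\alpha=\sum_{l=1}^{|\alpha|}\alpha_l(4B)^{-l},\qquad \phi_\alpha(z)=1-2(4B)^{2|\alpha|}(z-z_\alpha)^2\le 1 .$$

**Claim 1.** *Let $\sigma$ be a leaf. If $\alpha$ is a prefix of $\sigma$, then $\phi_\alpha(z_\sigma)\ge7/8$. Otherwise $\phi_\alpha(z_\sigma)<0$.*

**The constraints.** The variables are a cost $\xi$, a tag $\zeta$, and the coefficients of polynomials $f_{j,k}$ of degree at most two, for $j\in[K]$ and $k\in[m]$. We call $j$ the *block*. The objective is to maximize $-\xi$, and the constraints are
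$$f_{j,k}(z_\sigma)\le0\qquad\text{for all } j,k\text{ and all leaves }\sigma .$$
This uses at most $d$ variables and at most $n$ constraints. We pad with variables that vanish on the domain and with trivial constraints.

**The domain.** Let $M=\lceil KH/4\rceil$, and let $\Lambda$ be the number given by Claim 3 below. We maintain words $\alpha_{j,k}$, initially empty, and generate finite sets $E_1,\dots,E_M$, called *pieces*. Step $t$ is as follows.

1. Draw a uniform block $j$. If its words already have length $H$, set $E_t=\emptyset$ and end the step.
2. Append an independent uniform digit to each of $\alpha_{j,1},\dots,\alpha_{j,m}$.
3. For each $\theta\in\{0,1\}^m$ with $\sum_k\theta_k\ge m/2$, put the following point in $E_t$. It has $f_{j,k}=\theta_k\phi_{\alpha_{j,k}}$ for all $k$, all other polynomials zero, $\xi=\Lambda^t$ and $\zeta=0$.

The last piece $E_{M+1}$ is a single point. All its polynomials vanish, $\xi=\Lambda^{M+1}$, and $\zeta\in\{-1,1\}$ is uniform and independent of the earlier steps.

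Let $\mathcal D_t=\mathrm{conv}(E_1\cup\dots\cup E_t)$ and $\mathcal D=\mathcal D_{M+1}$. The last point is feasible, and no point of $\mathcal D$ violates a constraint by more than $1$.

### 3.2 What a Call Reveals

An approximate solution must use the last piece.

**Claim 2.** *Every point of $\mathcal D_M$ violates some constraint by more than $\varepsilon$.*

The solver does not use later pieces when an earlier one is available.

**Claim 3.** *There is a number $\Lambda$, depending only on $K,m,B,H$, with the following property. If $E_t$ contains a point satisfying the constraints in $S$, then all optimal solutions of the subproblem $S$ lie in $\mathcal D_t$.*

Finally, a new piece is likely to be available.

**Claim 4.** *Fix the outcome of steps $1,\dots,t-1$, where $t\le M+1$, and a set $S$ of at most $s$ constraints. With probability at least $1/2$, the piece $E_t$ contains a point satisfying $S$.*

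*Proof of Theorem 1.* We run an algorithm with at most $T$ calls on the random domain, and expose the steps only when they are needed. On a call $S$, we expose new steps until a newly exposed piece contains a point satisfying $S$, or no steps remain. By Claim 3, the set of optimal solutions is determined by $S$ and the exposed pieces. The same is then true of the answer. Hence every call is a function of the algorithm's coins and the steps exposed before it.

By Claim 4, each call exposes at most two steps in expectation. The probability $\pi$ that step $M+1$ is ever exposed is therefore at most $2T/(M+1)$.

By Claim 2, an $\varepsilon$-approximation has positive weight on the last point. Its tag thus has the same sign as the tag of that point. If step $M+1$ is not exposed, this sign is uniform and independent of the output. The success probability is at most $\pi+(1-\pi)/2$. For this to reach $2/3$ we need $\pi\ge1/3$, which gives $T\ge(M+1)/6\ge KH/24$. ∎

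## 4 Sparsification with Nearly Linear Subproblems

### 4.1 Balanced Subsets

For $x\in\mathbb R^d$, let $g(x)$ be the vector $(Ax-b)/V$ with each entry truncated to $[-1,1]$. The following notion takes the place of the low-violation oracle.

**Definition 1.** Let $p$ be a distribution on $[n]$. A set $S\subseteq[n]$ is *$(\beta,\mu)$-balanced for $p$* if every $x\in\mathbb R^d$ with $A_Sx\le b_S$ satisfies
$$\langle p,g(x)^+\rangle\le\frac1\beta\langle p,g(x)^-\rangle+\mu .$$

The main point is that the size of such a set depends only polylogarithmically on $1/\mu$. We prove this in Appendix B.

**Lemma 5.** *Given $p$, $\beta\ge2$ and $0<\mu\le1/2$, one can sample a set of size $O(\beta d\log n\log^2(1/\mu))$ that is $(\beta,\mu)$-balanced for $p$ with probability at least $1-n^{-4}$. This takes time $\widetilde O(\mathrm{nnz}(A)+n+d^\omega)$.*

### 4.2 Solving LPs with Balanced Subsets

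**Algorithm 1.** Set $w=\mathbf 1$, $\mu=\varepsilon/(4\beta V)$ and $T=\lceil2\frac V\varepsilon\log_\beta n\rceil$. For $t=1,\dots,T$:

1. Sample a $(\beta,\mu)$-balanced set $S$ for $p=w/\|w\|_1$, using Lemma 5.
2. Call the solver on $S$ to obtain $x_t$.
3. Multiply each $w_i$ by $\beta^{g_i(x_t)}$.

Return $\bar x=\frac1T\sum_tx_t$.

*Proof of Theorem 2.* The size and time bounds follow from Lemma 5. Since $T=O(n\log n)$, all sampled sets are balanced with probability $1-O(n^{-2})$. We assume this from now on.

Convexity on $[0,1]$ and on $[-1,0]$ gives $\beta^{u}\le1+(\beta-1)(u^+-u^-/\beta)$ for $|u|\le1$. One iteration therefore multiplies $\|w\|_1$ by at most
$$1+(\beta-1)\Big(\langle p,g(x_t)^+\rangle-\tfrac1\beta\langle p,g(x_t)^-\rangle\Big)\le1+\frac{\varepsilon}{4V}.$$
On $\mathcal D$, the entries of $(Ax-b)/V$ are at most $1$, so truncation can only increase them. For every $i$, the final weights give
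$$\frac TV(A\bar x-b)_i\le\sum_tg_i(x_t)=\log_\beta w_i\le\log_\beta n+\frac{T\varepsilon}{4V\ln\beta}\le\frac{T\varepsilon}V .$$
Each $x_t$ lies in $\mathcal D$ and has value at least $\mathrm{OPT}$, so the same holds for $\bar x$. ∎

*Proof of Corollary 3.* Apply Theorem 2 with $\beta=\sqrt{s/d}\ge\log^4n$. The calls have size $O(\beta d\log^3n)$, which is at most $s$ for large $n$. For the lower bound, we have $n/d\ge\sqrt n$, and $n/d\ge s^2/d\ge65s/d$ for large $n$. The floor in Theorem 1 is thus $\Omega(\log n/\log(s/d))$. ∎

### 4.3 Mixed Packing and Covering

Let $P$ and $C$ be nonnegative matrices with $d$ columns, where $C$ has $n_c$ rows. We seek $x\in[0,1]^d$ with $Px\le\mathbf 1$ and $Cx\ge\mathbf 1$. Given a set $S$ of covering constraints, an approximate solver either certifies infeasibility or returns $x\in[0,1]^d$ with $Px\le(1+\varepsilon)\mathbf 1$ and $C_Sx\ge\mathbf 1$.

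**Corollary 6.** *Let $1/n_c\le\varepsilon\le1/2$. With high probability, one can certify infeasibility or find $x\in[0,1]^d$ with $Px\le(1+\varepsilon)\mathbf 1$ and $Cx\ge(1-\varepsilon)\mathbf 1$. This takes $O(\varepsilon^{-1}\log n_c)$ calls to an approximate solver, each with all packing constraints and $O(d\log n_c\log^2(1/\varepsilon))$ covering constraints.*

*Proof.* Run Algorithm 1 with $\beta=2$, $A=-C$, $b=-\mathbf 1$, $c=0$, $V=1$ and $\mathcal D=\{x\in[0,1]^d:Px\le(1+\varepsilon)\mathbf 1\}$. If a subproblem is infeasible, so is the full problem. ∎

## 5 A Hard Program for the Doubling Rule

In this section we prove Theorem 4, whose assumptions imply $d\ge2048$. The two claims are proved in Appendix C.

Let $L=\lfloor d/4\rfloor$ and $m=d-2L\ge d/2$. The variables are $x_1,\dots,x_{2L},y_1,\dots,y_m\in[0,1]$, and $x_0$ denotes the constant $1$. We minimize $\sum_{j\ge1}x_j+\frac1{2m}\sum_ey_e$ subject to
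$$\begin{aligned}x_{j-1}-x_j&\le0&&\text{for } j\in[2L]&&\text{(links)},\\ x_{2k-2}-x_{2k}-y_e&\le0&&\text{for } k\in[L],\ e\in[m]&&\text{(decoys)}.\end{aligned}$$
*Group $k$* consists of links $2k-1$ and $2k$ and the $m$ decoys $(k,e)$.

**Claim 5.** *Suppose that $j$ is the first link missing from a sample, and that it lies in group $k$. Then the sample has a unique optimum, in which $x_l=1$ for $l<j$ and $x_l=0$ for $l\ge j$. It violates exactly link $j$ and the unsampled decoys of group $k$, each by $1$.*

In this case we call group $k$ *active*. If no link is missing, the optimum is $x=\mathbf 1$, $y=0$, and no weight changes. All violations equal $1$, so it makes no difference if the rule ignores violations up to a tolerance $\varepsilon<1$.

Let $q_k$ be the smaller of the sampling probabilities of the two links in group $k$. We call an iteration *crowded* if $\sum_kq_k\le64s/d$ at its start.

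**Claim 6.** *With probability at least $1-dTe^{-d/8}$, the first $T$ iterations are all crowded.*

*Proof of Theorem 4.* Let $h=\lceil256s/d\rceil$, so that $256\le h\le\min\{L,257s/d\}$. Consider a crowded iteration, and let $h\le l\le L$. By the AM–GM inequality, all links of the first $l$ groups are sampled with conditional probability at most
$$\prod_{k\le l}q_k\le\Big(\frac{64s}{dl}\Big)^l\le4^{-l}.$$

Taking $l=L$, the probability that some crowded iteration samples all links is at most $T4^{-L}$. Taking $l=h$ and using Markov's inequality, the probability that more than $T/2$ crowded iterations sample all of the first $2h$ links is at most $2\cdot4^{-h}$. Together with the failure probability in Claim 6, these sum to less than $0.01$.

Outside these events, every iterate violates a link by $1$, and the average has $\bar x_{2h}\le1/2$. Since $\bar x_0=1$, the average violates one of the first $2h$ links by at least $1/(4h)\ge d/(1028s)$. ∎

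## References

- [AHK12] S. Arora, E. Hazan, S. Kale. The multiplicative weights update method: a meta-algorithm and applications. *Theory of Computing*, 2012.
- [AJJST22] S. Assadi, A. Jambulapati, Y. Jin, A. Sidford, K. Tian. Semi-streaming bipartite matching in fewer passes and optimal space. *SODA*, 2022.
- [AKZ19] S. Assadi, N. Karpov, Q. Zhang. Distributed and streaming linear programming in low dimensions. *PODS*, 2019. arXiv:1903.05617.
- [Ass25] S. Assadi. A simple $(1-\varepsilon)$-approximation semi-streaming algorithm for maximum (weighted) matching. *TheoretiCS*, 2025.
- [BG11] Y. Brise, B. Gärtner. Clarkson's algorithm for violator spaces. *Computational Geometry*, 2011. arXiv:0906.4706.
- [CC07] T. M. Chan, E. Y. Chen. Multi-pass geometric algorithms. *Discrete & Computational Geometry*, 2007.
- [Cla95] K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 1995.
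- [CLM+15] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, A. Sidford. Uniform sampling for matrix approximation. *ITCS*, 2015.
- [CWW19] K. L. Clarkson, R. Wang, D. P. Woodruff. Dimensionality reduction for Tukey regression. *ICML*, 2019.
- [DK26] J. Diakonikolas, G. Kornowski. Nearly-tight oracle complexity of packing and covering linear programs. arXiv:2611.30805, 2026.
- [HW87] D. Haussler, E. Welzl. $\varepsilon$-nets and simplex range queries. *Discrete & Computational Geometry*, 1987.
- [JLLS24] A. Jambulapati, J. R. Lee, Y. P. Liu, A. Sidford. Sparsifying generalized linear models. *STOC*, 2024.
- [KY15] P. Klein, N. E. Young. On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms. *SIAM Journal on Computing*, 2015.
- [MMR21] T. Mai, C. Musco, A. Rao. Coresets for classification – simplified and strengthened. *NeurIPS*, 2021.
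- [MMWY22] C. Musco, C. Musco, D. P. Woodruff, T. Yasuda. Active linear regression for $\ell_p$ norms and beyond. *FOCS*, 2022.
- [NY83] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- [OV25] É. Objois, A. Vladu. Adaptive sparsification for linear programming. arXiv:2510.08348, 2025.
- [PST95] S. Plotkin, D. Shmoys, É. Tardos. Fast approximation algorithms for fractional packing and covering problems. *Mathematics of Operations Research*, 1995.
- [WD81] R. S. Wenocur, R. M. Dudley. Some special Vapnik–Chervonenkis classes. *Discrete Mathematics*, 1981.
- [Zha02] T. Zhang. Covering number bounds of certain regularized linear function classes. *Journal of Machine Learning Research*, 2002.

## A Proofs of Section 3

*Proof of Claim 1.* Let $h=|\alpha|$, and let $\alpha'$ be the prefix of $\sigma$ of length $h$. Then
$$0\le(4B)^h(z_\sigma-z_{\alpha'})\le\frac{B-1}{4B-1}\le\frac14 .$$
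Also $(4B)^h(z_{\alpha'}-z_\alpha)$ is an integer, and it vanishes only if $\alpha'=\alpha$. Hence $(4B)^h|z_\sigma-z_\alpha|$ is at most $1/4$ if $\alpha$ is a prefix of $\sigma$, and at least $3/4$ otherwise. Substituting in $\phi_\alpha$ gives the claim. ∎

*Proof of Claim 2.* Write the point as a convex combination of points of $E_1,\dots,E_M$. The pieces of some block $j$ have total weight at least $1/K$. For each $k$, let $\sigma_k$ be a leaf extending the final word $\alpha_{j,k}$. It extends all earlier values of that word as well.

Consider the linear function $\frac1m\sum_kf_{j,k}(z_{\sigma_k})$. By Claim 1, it is at least $7/16$ on the pieces of block $j$. It vanishes on the other pieces. So one of the constraints $(j,k,\sigma_k)$ is violated by at least $7/(16K)\ge21\varepsilon/16$. ∎

*Proof of Claim 3.* Write the subproblem as a linear program in the convex coefficients of the points of $E_1,\dots,E_{M+1}$. No constraint involves $\xi$, so the feasible polytope of this program does not depend on $\Lambda$. Only finitely many polytopes arise as $S$ and the random choices vary. Let $\kappa\in(0,1]$ be the smallest positive coordinate of a vertex of any of them, and set $\Lambda=2/\kappa$.

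If $E_t$ contains a point satisfying $S$, the optimal cost is at most $\Lambda^t$. A vertex that uses a later piece costs at least $\kappa\Lambda^{t+1}>\Lambda^t$. Thus all optimal vertices, and hence all optimal solutions, use only $E_1,\dots,E_t$. ∎

*Proof of Claim 4.* The last piece satisfies every constraint, so assume $t\le M$. At most $(t-1)/H<K/4$ blocks have words of length $H$. Hence $E_t$ is empty with probability at most $1/4$.

Otherwise, let $j$ be the chosen block. Call $k$ *hit* if $S$ contains a constraint $(j,k,\sigma)$ such that the new word $\alpha_{j,k}$ is a prefix of $\sigma$. A given constraint causes a hit with probability at most $1/(KB)$, since both the block and the new digit must match. By Markov's inequality, more than $m/2$ indices are hit with probability at most
$$\frac{2s}{KmB}\le\frac{16s}{dB}\le\frac14 .$$

Outside these two events, set $\theta_k=1$ exactly for the indices that are not hit. This defines a point of $E_t$, which satisfies $S$ by Claim 1. ∎

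## B Proofs of Section 4

We prove Lemma 5. Let $D=d+1$, and let $a_i=(A_{i:},-b_i)\in\mathbb R^D$. A *residual* is a vector $r=(\langle a_i,y\rangle)_{i\in[n]}$ with $y\in\mathbb R^D$. In particular, every multiple of $Ax-b$ is a residual.

For a tuple $G=(i_1,\dots,i_m)\in[n]^m$, define
$$\tau_i(G)=\min\Big\{\|z\|_2^2:\ a_i=\sum_{l=1}^m z_la_{i_l}\Big\}.$$
We say that $G$ *covers* $i$ if $\tau_i(G)\le2$. For a residual $r$, let
$$X_G(r)=\sum_{l=1}^m\min\{r_{i_l}^2,1\},\qquad Q(r)=\sum_{i=1}^np_i\min\{r_i^2,1\}.$$
If $G\sim p^m$, then $X_G(r)$ has expectation $mQ(r)$.

### B.1 Describing Residuals

The first claim is the exchange argument of [CLM+15].

**Claim 7.** *If $G\sim p^m$ and $i\sim p$ are independent, then $\Pr[\tau_i(G)>1]\le2D/(m+1)$.*

*Proof.* Stack the $m+1$ sampled rows, and let $\Pi$ be the orthogonal projection onto the column space of this matrix. Its trace is at most $D$, so at most $2D$ diagonal entries exceed $1/2$.

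Suppose that $\Pi_{ll}\le1/2$. Row $l$ is the combination of the other rows $l'$ with coefficients $\Pi_{ll'}/(1-\Pi_{ll})$. Since $\sum_{l'\ne l}\Pi_{ll'}^2=\Pi_{ll}-\Pi_{ll}^2$, these coefficients have squared norm $\Pi_{ll}/(1-\Pi_{ll})\le1$. The claim follows because the rows are exchangeable. ∎

The second claim counts violation patterns. Its proof uses the perceptron argument for covering numbers, as in [Zha02].

**Claim 8.** *For every tuple $G$ and integer $k\ge1$, there is a family $\mathcal F(G,k)$ of at most $(2n+1)^{10k}$ subsets of $[n]$ with the following property. For every residual $r$ with $X_G(r)\le k$, some $F\in\mathcal F(G,k)$ satisfies*
$$\{i: G\text{ covers }i,\ r_i>1\}\subseteq F\subseteq\{i:r_i>0\}.$$
*Moreover, if $X_G(r)<1/2$, the set on the left is empty.*

*Proof.* For each covered $i$, fix a coefficient vector $R_i\in\mathbb R^m$ attaining $\tau_i(G)$. Then $\|R_i\|_2^2\le2$ and $r_i=\langle R_i,r_G\rangle$, where $r_G=(r_{i_l})_l$. If $X_G(r)<1/2$, then $\|r_G\|_2^2<1/2$, and so $|r_i|<1$. This proves the last statement.

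In general, write $r_G=u+v$, where $u$ keeps the entries of absolute value greater than $1$. Then $u$ has at most $k$ nonzero entries, and $\|v\|_2^2\le k$.

We approximate $v$ by a vector $v'$, starting from $v'=0$. While some covered $i$ has $|\langle R_i,v-v'\rangle|>1/2$, add $\pm R_i/4$ to $v'$, with the sign of this inner product. Each step lowers $\|v-v'\|_2^2$ by at least $\frac14-\frac18=\frac18$. The process stops within $8k$ steps, so there are at most $(2n+1)^{8k}$ possible results $v'$.

Set $F=\{i\text{ covered}:\langle R_i,u+v'\rangle>1/2\}$. For covered $i$, the number $\langle R_i,u+v'\rangle$ is within $1/2$ of $r_i$. This gives both inclusions.

It remains to count the sets $F$. The vector $u$ is determined by a set of at most $k$ indices in $[n]$ and the values of $r$ at those indices. There are at most $(n+1)^k$ index sets. Given the index set and $v'$, Fact 1 leaves at most $(n+1)^k$ possibilities for $F$. ∎

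### B.2 Proof of Lemma 5

**Classifying the rows.** Let $J=\lceil\log_2(64/\mu)\rceil$. For $0\le j\le J$, let $m_j=2^jD$, and let $G_j$ denote a random tuple drawn from $p^{m_j}$. We label each pair $(i,j)$ as accepted or rejected, so that
$$\text{accepted}\ \Rightarrow\ \Pr[\tau_i(G_j)>2]\le\tfrac18,\qquad\text{rejected}\ \Rightarrow\ \Pr[\tau_i(G_j)>1]\ge\tfrac1{16}.\tag{2}$$

To do so, draw $O(\log(nJ))$ copies of $G_j$ and apply Fact 2 to each. Accept if $\tilde\tau_i>2$ for at most a $3/32$ fraction of the copies. Note that $\tau_i>2$ implies $\tilde\tau_i>2$, which in turn implies $\tau_i>1$. By Hoeffding's inequality, (2) holds for all pairs with probability at least $1-n^{-4}/2$. We fix such labels.

Only the multiplicities in $G_j$ matter, and a row drawn $t$ times can be stored once, scaled by $\sqrt t$. This gives the stated running time.

Let $C_j$ be the set of rows first accepted at level $j$. By Claim 7 and (2), the rows rejected at level $j$ have weight at most $32\cdot2^{-j}$. Hence
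$$p(C_j)\le64\cdot2^{-j},$$
and the rows in no class have weight at most $\mu/2$.

**Sampling.** Let $\ell=\ln(2n+1)$ and $N=\lceil2^{16}\beta D(J+1)\ell\rceil$. For each class of positive weight, let $S_j$ consist of $N$ independent draws from $p$ conditioned on $C_j$. We return $S=\bigcup_jS_j$. Its size is at most $(J+1)N$, as required.

**A good event.** The tuples $G_j$ from here on are fresh, and appear only in the analysis. They play the role of the second sample in the $\varepsilon$-net theorem [HW87].

Let $\eta_j=960\ell/(2^jN)$. Call a tuple $G$ *good for $S_j$* if, for every $k\ge1$, the set $S_j$ meets every $F\in\mathcal F(G,k)$ with $p(F\cap C_j)\ge\eta_jk$. One such $F$ is missed with probability at most
$$\exp(-N2^j\eta_jk/64)=(2n+1)^{-15k}.$$
A fixed $G$ therefore fails to be good with probability at most $\sum_{k\ge1}(2n+1)^{-5k}\le2(2n+1)^{-5}$.

We apply Markov's inequality and take a union bound over the at most $n$ classes of positive weight. With probability at least $1-8n(2n+1)^{-5}\ge1-n^{-4}/2$ over $S$, each such class satisfies
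$$\Pr_{G_j}[G_j\text{ is good for }S_j]\ge\tfrac34 .\tag{3}$$
We fix an $S$ with this property and show that it is balanced.

**Large violations.** We first show that every residual $r$ with $r_S\le0$ satisfies
$$p(\{i:r_i>1\})\le\frac{Q(r)}{4\beta}+\frac\mu2 .\tag{4}$$
Fix $j$, let $U=\{i\in C_j:r_i>1\}$, and suppose that $p(U)>0$. Each of the following events has probability at least $3/4$ over $G_j$.

1. $G_j$ is good for $S_j$. This is (3).
2. $X_{G_j}(r)\le4m_jQ(r)$. This is Markov's inequality.
3. The covered rows of $U$ have weight at least $p(U)/2$. This follows from (2) and Markov's inequality.

Choose a tuple $G$ for which all three hold. Some row of $U$ is covered, so $X_G(r)\ge1/2$ by Claim 8. Hence $k=\lceil X_G(r)\rceil$ satisfies $k\le2X_G(r)\le8m_jQ(r)$.

Let $F\in\mathcal F(G,k)$ be the set given by Claim 8. It is disjoint from $S_j$, because $r$ is positive on $F$. Since $G$ is good,
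$$p(U)\le2p(F\cap C_j)<2\eta_jk\le\frac{15360\,D\ell}{N}\,Q(r)\le\frac{Q(r)}{4\beta(J+1)} .$$
Summing over $j$ and adding the rows in no class proves (4).

**All violations.** Let $A_Sx\le b_S$, and put $r=(Ax-b)/V$ and $g=g(x)$. We apply (4) to $r/t$ and integrate over $t\in(0,1]$. The left side integrates to $\langle p,g^+\rangle$. For the right side, we use
$$\int_0^1\min\{r_i^2/t^2,1\}\,dt\le2\min\{|r_i|,1\}=2|g_i| .$$
This yields
$$\langle p,g^+\rangle\le\frac1{2\beta}\big(\langle p,g^+\rangle+\langle p,g^-\rangle\big)+\frac\mu2 .$$
Since $1-\frac1{2\beta}\ge\frac12$, rearranging gives $\langle p,g^+\rangle\le\frac1\beta\langle p,g^-\rangle+\mu$. ∎

## C Proofs of Section 5

*Proof of Claim 5.* Take $x$ as in the statement. Set $y_e=1$ if decoy $(k,e)$ is sampled, and $y_e=0$ otherwise. This point satisfies the sample and has the stated violations.

Any point satisfying the sample has $x_l=1$ for $l<j$. It also has $y_e\ge1-x_{2k}$ for each sampled decoy $(k,e)$. Its objective value exceeds that of our point by at least
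$$\sum_{l\ge j}x_l-\tfrac12x_{2k}\ge\tfrac12\sum_{l\ge j}x_l .$$
An optimum therefore has $x_l=0$ for all $l\ge j$, and this determines $y$. ∎

*Proof of Claim 6.* Let $W=\|w\|_1$, and let $t_k$ be the number of iterations so far in which group $k$ was active. The two links of this group have been violated $t_k$ times in total. So one of them has weight at least $2^{t_k/2}$, and the other has weight at most $2^{t_k/2}$.

**Lagging decoys are rarely sampled.** A constraint can be violated only while $sw_i/W<1$, and $W$ never decreases. Hence $sw_i/W<2$ for every constraint that has ever been violated. It follows that $s2^{t_k/2}/W<2$ whenever $t_k\ge1$.

For a decoy $(k,e)$ that has been violated $\nu$ times, define $Y=t_k-2\nu-8$. Initially $Y=-8$, and $Y$ changes only when group $k$ is active. It then rises by one if the decoy is sampled, and falls by one otherwise. If $Y\ge0$, the decoy has weight at most $2^{t_k/2}/16$, so its sampling probability is at most $1/8$.

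**Comparison with independent walks.** The active group depends only on which links are sampled. We may therefore draw in advance independent uniform variables $U_{k,e,t}\in[0,1]$, and use them as follows. The $t$-th time that group $k$ is active, decoy $(k,e)$ is sampled exactly when $U_{k,e,t}$ is at most its sampling probability.

Define $Z_{k,e,0}=0$ and
$$Z_{k,e,t}=\begin{cases}Z_{k,e,t-1}+1&\text{if }U_{k,e,t}\le1/8,\\ \max\{Z_{k,e,t-1}-1,0\}&\text{otherwise.}\end{cases}$$
By induction, $Y\le Z_{k,e,t_k}$ at all times. Indeed, a negative $Y$ is at most $0$ after one step, and a nonnegative $Y$ can rise only when $Z$ does.

The stationary law of $Z$ is geometric with ratio $1/7$. The update is monotone and starts from the lowest state, so $\Pr[Z_{k,e,t}>0]\le1/7$ for every $t$. These walks are independent across $e$. By Hoeffding's inequality, for fixed $k$ and $t$, more than half of them are positive with probability at most $e^{-m/4}\le e^{-d/8}$. We take a union bound over $k\le L$ and $t\le T$.

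**The decoys carry the weight.** Outside an event of probability at most $dTe^{-d/8}$, at least $m/2$ decoys of every group have $Y\le0$ at the start of each of the first $T$ iterations. Each such decoy in group $k$ has weight at least $2^{t_k/2}/16$. Thus $W\ge\frac m{32}\sum_k2^{t_k/2}$, and
$$\sum_kq_k\le\frac sW\sum_k2^{t_k/2}\le\frac{32s}m\le\frac{64s}d .\qquad∎$$
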